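# High-order methods with a budget for each derivative: the complete trade-off up to order five and a transition at order six

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahookhosh and Nesterov proposed a bi-level scheme that minimizes convex composite functions with a Lipschitz $p$th derivative through an oracle of order $2\lfloor p/2\rfloor$. We ask how often each derivative is needed. Let $N_j$ be the number of oracle calls of order at least $j$. For $p\le5$ we determine the minimax error for all such budgets, up to factors $N_1^{o(1)}$ in the budgets. For $p=4,5$ it is of order
$$N_1^{-(p+1)}N_2^{-(p+1)/4}N_4^{-(p-3)/4}.$$
The optimal method has three levels and uses a contracted copy of the objective as its prox-function. For three oracles, the corresponding product law holds for every $p$ when gradients are plentiful. We show that it fails in general for every $p\ge6$, and we find the exponent that replaces it when the highest even derivative is evaluated rarely.

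## 1 Introduction

**Motivation.** Consider the problem
$$\min_x\ \{F(x)=f(x)+\psi(x)\},\tag{1.1}$$
where $f$ is convex with an $L$-Lipschitz $p$th derivative, $p\ge2$, and $\psi$ is a known proper closed convex function. After $N$ oracle calls of order $p$, the optimal error is of order $N^{-(3p+1)/2}$ [3, 4, 10]. Nesterov [11] observed that for $p=3$ convexity allows Hessians to replace third derivatives. Ahookhosh and Nesterov [1] developed this idea for all $p$. Their upper level is a proximal-point method. Their lower level takes gradient steps with a scaling function built from the even derivatives of $f$.

Such schemes call oracles of very different cost at different frequencies, so their complexity is a vector. Two parts of the picture are known. Dorn [8] studies a single oracle of order below $p$. For $p=2$, work on lazy Hessians [6, 5] led Zhang, Chen, Liu and Zhang [13] to the optimal trade-off between gradients and Hessians; see [12] for composite problems.

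From $p=4$ on there is a further difficulty. Fresh Hessians must be combined with old higher derivatives, and the latter define a geometry that is not Euclidean.

### 1.1 Content

Put $P=p+1$ and $q=\lfloor p/2\rfloor$. We are given $x_0$, $L$ and $R$ such that
$$\|x_0-x^*\|\le R,\qquad F(x_0)-F^*\le LR^P .$$
The second condition is a normalization. Minimizing the $p$th Taylor model plus $\psi$ over the initial ball enforces it, at the price of doubling $R$.

Fix an even $s$ with $2\le s\le2q$, and integers $N\ge M\ge K\ge1$, with $M=K$ if $s=2$. An *$(N,M,K)$-method* makes at most $N$ calls. At most $M$ of them have order $\ge2$, and at most $K$ have order $\ge s$. Set
$$\vartheta=\tfrac12-\tfrac1s,\qquad X=N^{P}K^{(p-1)/2}(M/K)^{P\vartheta}.\tag{1.2}$$
By the *product law* we mean that the minimax error is $LR^P/X$, up to factors $N^{o(1)}$ in the budgets. Our main results, Theorems 9 and 10, have the following consequences (Corollary 11).

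- For $p\le5$ the product law always holds. This settles the trade-off among all derivative orders.
- For every $p$ and $s$, it holds when $N/K\ge(M/K)^{p^2}$.
- For every $p\ge6$ it fails for some budgets. When $s=2q$ and $K=N^{o(1)}$, we obtain the exact exponent on both sides of the transition.
- With $N$ Hessians and $N^{o(1)}$ calls of higher order, the exponent of the rate is at most $p+\sqrt p+\frac54$. The product law would give $\frac54(p+1)$.

Section 2 contains the estimates that come from convexity. Section 3 builds the gradient level, and Section 4 the two levels above it. Section 5 proves the lower bounds.

### 1.2 Notation and generalities

The space is Euclidean, of arbitrary finite dimension. Let $\mathcal F(L)$ be the class of convex functions on the whole space with an $L$-Lipschitz $p$th derivative. A call of order $j\le p$ returns $f(x),\dots,D^jf(x)$. Methods are deterministic, and computations with known data are free.

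The constants $c,C>0$, and those implicit in $\asymp$, depend only on $p$. We write $A\lesssim B$ if $A\le\Lambda B$ for a known factor $\Lambda=N^{o(1)}$ depending only on $N$ and $p$. In upper bounds we may assume that $N$ is large. Put $d_P(u)=\|u\|^P/P$ and
$$\begin{aligned}
\beta_f(a,y)&=f(y)-f(a)-\langle\nabla f(a),y-a\rangle,\\
\gamma_f(a,y)&=f(a)+f(y)-2f(\tfrac{a+y}2),\\
\omega_f(a;u)&=f(a+u)+f(a-u)-2f(a)+L\|u\|^P .
\end{aligned}$$
We use three consequences of convexity without comment:

- On $[a,y]$, the chord exceeds $f$ by at most $\gamma_f(a,y)$.
- $\gamma_f(a,y)\le\min\{\beta_f(a,y),\beta_f(y,a)\}$.
- If $F-f$ is convex, then $\gamma_f(a,y)\le\gamma_F(a,y)\le F(a)+F(y)-2F^*$.

A *task with data $(a,G,D)$* is a problem (1.1) with
$$\operatorname{diam}\operatorname{dom}\psi\le D,\qquad F(a)-F^*\le G,\qquad LD^P\le N^CG.$$
To *reduce* it is to find a point with residual at most $7G/8$. If $F-\mu\|\cdot\|^2$ is convex, then $\|a-x^*\|\le\sqrt{G/\mu}$. *Restarting* means performing repeated reductions, each restricted to this ball about the best current point.

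## 2 Second differences and scaling functions

Throughout this section, $f\in\mathcal F(L)$.

**Lemma 1 (growth and transfer).** For all $a,u$,
$$\omega_f(a;u)\asymp\sum_{j=1}^q|D^{2j}f(a)[u]^{2j}|+L\|u\|^P\asymp\gamma_f(a,a+u)+L\|u\|^P.\tag{2.1}$$
Moreover,
$$c\lambda^2\omega_f(a;u)\le\omega_f(a;\lambda u)\le C\lambda^P\omega_f(a;u)\qquad(\lambda\ge1),\tag{2.2}$$
$$\omega_f(a;\lambda u)\le C\max\{1,\lambda\}^{2q}\gamma_f(a,a+u)+CL\|\lambda u\|^P\qquad(\lambda\ge0),\tag{2.3}$$
$$\omega_f(\theta a+(1-\theta)z;u)\le C\theta^{-p}\omega_f(a;u)+2\gamma_f(a,z)\qquad(0<\theta\le1),\tag{2.4}$$
$$\omega_f(y;u)\le C\left[\omega_f(a;u)+\gamma_f(a,y)+L\|y-a\|^P\right].\tag{2.5}$$

*Proof.* Let $S=\sum_{j=2}^p|D^jf(a)[u]^j|+L\|u\|^P$. By Taylor's formula, the first expression in (2.1) is at most $C$ times the second, and all three are at most $CS$.

Conversely, on $[0,1]$ the Taylor polynomial of $t\mapsto f(a+tu)$ is within $\gamma_f(a,a+u)+L\|u\|^P$ of an affine function. On $[-1,1]$ it is within $\omega_f(a;u)$ of one. Equivalence of norms on polynomials of degree $\le p$ bounds $S$ by a multiple of either quantity. This proves (2.1), from which (2.2) and (2.3) follow.

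For $y=\theta a+(1-\theta)z$ we have $f(y\pm u)\le\theta f(a\pm u/\theta)+(1-\theta)f(z)$. Adding these inequalities and using (2.2) gives (2.4). For (2.5), take $z=2y-a$ and bound $\gamma_f(a,z)$ by (2.1) and (2.3). ∎

Call $\rho=\Pi+Hd_P$ *admissible* if $H\ge0$, $\Pi$ is an even polynomial of degree $\le p$ with $\Pi(0)=0$, and $\Pi+\frac H2d_P$ is convex. Sums, positive multiples and dilations of admissible functions are admissible. The scaling function of [1] is
$$\rho_a(u)=\sum_{j=1}^q\frac{D^{2j}f(a)[u]^{2j}}{(2j)!}+\frac{6L}{(p-1)!}\,d_P(u).$$

**Lemma 2 (properties of scaling functions).** Let $\rho$ be admissible, and let $\Pi_j$ be the homogeneous parts of $\Pi$.

(i) $\rho(u)\asymp\sum_j|\Pi_j(u)|+H\|u\|^P$.

(ii) Let $\alpha,\alpha'$ be independent and uniform on $[0,1]$. For vectors $w,U,u$, a number $0<\kappa\le1$, and $z=\alpha w+\alpha'U$,
$$\tfrac12[\rho(U+\kappa u)+\rho(U-\kappa u)]-\rho(U)\le C\kappa^2\,\mathsf E\,\beta_\rho(z,z+\alpha u).$$

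(iii) $\rho_a$ is admissible, and $\rho_a\asymp\omega_f(a;\cdot)$.

*Proof.* (i) Since $\Pi+\frac H2d_P\ge0$, we have $\rho\asymp|\Pi|+H\|\cdot\|^P$. The inequality $\rho(tu)\le\rho(u)$ for $|t|\le1$ then bounds the coefficients of $t\mapsto\Pi(tu)$.

(ii) In the same way,
$$h(x):=D^2\rho(x)[u]^2\asymp|D^2\Pi(x)[u]^2|+H\|x\|^{p-1}\|u\|^2.$$
The left-hand side in (ii) is at most $\kappa^2\max_{|t|\le1}h(U+tu)$. The expectation is the integral of $h(\alpha w+\alpha'U+tu)$ against a fixed measure in $(\alpha,\alpha',t)$, which has positive density on an open set.

For polynomials of degree $\le p$, the $L^1$ norm for this measure dominates the maximum norm on $[-1,1]^3$. Apply this to the polynomials $D^2\Pi(x)[u]^2$ and $\langle e,x\rangle^{p-1}$ with $\|e\|=1$, and maximize over $e$.

(iii) The Hessian at $x$ of the polynomial part of $\rho_a$ is within $L\|x\|^{p-1}/(p-1)!$ of $\frac12[\nabla^2f(a+x)+\nabla^2f(a-x)]\succeq0$. Also $\nabla^2d_P(x)\succeq\|x\|^{p-1}I$. Hence $\rho_a$ is admissible. Now use (i) and (2.1). ∎

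**Lemma 3 (superadditivity).** If $U_b$ are independent, symmetric, finitely valued random vectors with sum $U$, then
$$\sum_b\mathsf E\,\omega_f(a;U_b)\le C\,\mathsf E\,\omega_f(a;U).$$

*Proof.* Write $\omega=\omega_f(a;\cdot)=\Pi+e$, where $\Pi$ is twice the polynomial part of $\rho_a$. Then $0\le e\le2L\|\cdot\|^P$, and so $|\Pi|\le\omega$.

Let $\zeta_b$ be independent Bernoulli variables with mean $\pi$, and put $g(\pi)=\mathsf E\,\Pi(\sum_b\zeta_bU_b)$. This is a polynomial of degree $\le p$ with $g'(0)=\sum_b\mathsf E\,\Pi(U_b)$. By Jensen's inequality, $|g|\le\mathsf E\,\omega(U)$ on $[0,1]$. Hence $g'(0)\le C\,\mathsf E\,\omega(U)$. Finally,
$$\sum_b\mathsf E\|U_b\|^P\le\mathsf E\Big(\sum_b\|U_b\|^2\Big)^{P/2}\le\mathsf E\|U\|^P,$$
where the last step inserts random signs and uses Jensen's inequality. ∎

The next construction makes the last term of (2.5) negligible. It adapts the extrapolated objective used for $p=2$ in [13]. For $1\le i\le J$ let $\theta_i=\frac{J+i}{2J}$ and $\pi_i=2^{-i}/(1-2^{-J})$. The *average of $f$ about $a$* is
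$$\tilde f(y)=f(a)+\sum_{i=1}^J\frac{\pi_i}{\theta_i}\left[f(a+\theta_i(y-a))-f(a)\right].$$
Put $\tilde F=\tilde f+\psi$. Then $\tilde f\in\mathcal F(L)$, and monotonicity of difference quotients gives
$$\tilde F(a)=F(a),\qquad 2F(\tfrac{a+y}2)-F(a)\le\tilde F(y)\le F(y).\tag{2.6}$$

**Lemma 4 (stability of the average).** For all $y,u$,
$$\omega_{\tilde f}(y;u)\le CJ^p\omega_f(a;u)+\tfrac12\gamma_{\tilde f}(a,y)+2^{-J}L\|y-a\|^P.$$

*Proof.* Let $y_i=a+\theta_i(y-a)$. By convexity,
$$\omega_{\tilde f}(y;u)\le\sum_i\pi_i\omega_f(y_i;u),\qquad\gamma_{\tilde f}(a,y)\ge\sum_i\pi_i\gamma_f(a,y_i).$$
For $i<J$, apply (2.4) with $z=y_{i+1}$ and $\theta=1/(J+i+1)$. For $i=J$, apply (2.5). Since $\pi_i=2\pi_{i+1}$, this proves the claim with a constant $C$ in front of the last two terms. To remove that constant, apply the result to $\lambda u$ for a large constant $\lambda$ and use (2.2). ∎

## 3 Gradient method with a frozen scaling function

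**Theorem 5 (complexity of the gradient level).** Consider a task with data $(a,G,D)$, and let $1\le n\le N^C$. Suppose that a known admissible function $\rho$ satisfies
$$\omega_f(a;\cdot)\lesssim\rho+G,\qquad\rho\big((x^*-a)/n\big)\lesssim G.$$
Then the task can be reduced with $\lesssim n$ first-order calls.

The method has two parts. The first is an estimating sequence that receives vectors $g_1,g_2,\dots$. Let $\tau=1/(2n)$. With parameters $W,\kappa$ chosen below, define
$$\begin{aligned}
h_t(v)&=\tfrac W\tau\,\mathsf E\,\rho\big(\alpha\tau(v-a)+\alpha'\kappa U_{t-1}\big),\\
\Psi_t(v)&=h_t(v)+\textstyle\sum_{i<t}[\langle g_i,v\rangle+\psi(v)].
\end{aligned}$$
Let $v_t$ minimize $\Psi_t$ over $\operatorname{dom}\psi$, and let $v_t^+$ minimize $\Psi_t+\langle g_t,\cdot\rangle+\psi$. Put
$$u_t=\tau(v_t^+-v_t),\qquad U_t=\textstyle\sum_{i\le t}\varepsilon_iu_i,$$
where the $\varepsilon_i$ are independent random signs. The signs occur only inside expectations, so the method is deterministic. Controlling such sums through a regularizer is in the spirit of [9].

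The second part generates the $g_t$. All its recursive calls share one estimating sequence.

> **Algorithm 1: $\mathrm{Run}_\ell(f,a)$, with an integer $B\ge4$**
>
> 1. Form the average $\tilde f$ of $f$ about $a$, and put $a_0=a$.
> 2. If $\ell=0$, take the next index $t$. Set $y=a+\tau(v_t-a)$, $g_t=\nabla\tilde f(y)$ and $a_1=a+\tau(v_t^+-a)$.
> 3. If $\ell\ge1$, set $a_b=\mathrm{Run}_{\ell-1}(\tilde f,a_{b-1})$ for $b=1,\dots,B$.
> 4. Let $\bar a$ minimize $\tilde F$ among all the points $a_b$ and $(a+a_b)/2$, $b\ge0$. Return $(a+\bar a)/2$.

*Proof of Theorem 5.* Let $z=x^*$ and $r_t=\langle g_t,v_t^+-z\rangle+\psi(v_t^+)-\psi(z)$.

*Step 1: the estimating sequence.* By Jensen's inequality, $h_{t+1}\ge h_t$. Therefore
$$\min\Psi_{t+1}\ge\min\Psi_t+\beta_{h_t}(v_t,v_t^+)+\langle g_t,v_t^+\rangle+\psi(v_t^+).$$
Since $\min\Psi_1=0$, after $I$ steps we have $\sum r_t\le h_{I+1}(z)-\sum\beta_{h_t}(v_t,v_t^+)$. Lemma 2 gives
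$$\begin{aligned}
\tau\beta_{h_t}(v_t,v_t^+)&\ge cW\kappa^{-2}\,\mathsf E[\rho(\kappa U_t)-\rho(\kappa U_{t-1})],\\
\tau h_{I+1}(z)&\le CW[\rho(\tau(z-a))+\mathsf E\rho(\kappa U_I)].
\end{aligned}$$
Choose $\kappa$ to be a small constant. By Lemma 2(i),
$$\tau\sum r_t\le W\left[C\rho(\tau(z-a))-c\,\mathsf E\rho(U_I)\right].\tag{3.1}$$

*Step 2: the recursion.* Put $\nu=2^{-J}LD^P$ and $A=CJ^p$ with $C$ large. Consider any call $\mathrm{Run}_\ell(f,a)$. In this step, $f$, $F$ and $a$ refer to that call. It uses $I=B^\ell$ indices. Let $U$ be the sum of $\varepsilon_tu_t$ over them, and let $\Delta$ be the decrease of $F$ from $a$ to the output. By (2.6),
$$0\le F(a)-\tilde F(\bar a)\le2\Delta.\tag{3.2}$$
We prove by induction on $\ell$ that
$$I\tau[F(a)-F(z)-4\Delta]\le\tau\sum r_t+A^{\ell+1}\left[\mathsf E\,\omega_f(a;U)+B\Delta+I\nu\right].\tag{3.3}$$

Let $\ell=0$. Expanding $\tilde f$ at $y$ and using convexity gives
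$$\tilde F(a_1)\le(1-\tau)[F(a)-\beta_{\tilde f}(y,a)]+\tau[F(z)+r_t]+\omega_{\tilde f}(y;u_t).$$
By Lemma 4, the last term is at most $A\omega_f(a;u_t)+\frac12\beta_{\tilde f}(y,a)+\nu$. Since $\tau\le\frac12$, (3.3) follows from (3.2).

Let $\ell\ge1$, and add (3.3) over the $B$ subcalls. Their decreases sum to at most $2\Delta$. Also $\tilde F(a_{b-1})\ge F(a)-2\Delta$ and $\tilde F(z)\le F(z)$. The left-hand sides therefore sum to at least
$$I\tau[F(a)-F(z)-2\Delta-8\Delta/B].$$
The midpoints are candidates in line 4, so $\gamma_{\tilde f}(a,a_{b-1})\le4\Delta$. Let $U^b$ be the signed sum belonging to subcall $b$. Lemmas 4 and 3 give
$$\sum_b\mathsf E\,\omega_{\tilde f}(a_{b-1};U^b)\le A\,\mathsf E\,\omega_f(a;U)+2B\Delta+B\nu.$$
Since $A,B\ge4$, this proves (3.3).

*Step 3: parameters.* Let $\Lambda\ge1$ be the factor in the two hypotheses, and take $W=C\Lambda A^{\ell+1}$. When (3.1) is substituted into (3.3) for the outermost call, the terms with $\mathsf E\rho(U_I)$ cancel. Since $\Delta\le G$, the condition $I\nu\le G$ implies
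$$F(a)-F^*-4\Delta\le\frac{C\Lambda^2A^{\ell+1}}{B^{\ell-1}\tau}\,G.$$
Take $\ell=\lceil\sqrt{\ln N}\rceil$, and let $B\ge4$ be the least integer that makes the right-hand side at most $G/2$. For $J=O(\ln N)$ we have $B\lesssim1$ and $I\lesssim n$, so $J$ can be chosen with $I\nu\le G$.

The output then has residual at most $\frac34G+\frac18G$. The number of calls is $O(IJ^{\ell+1})\lesssim n$. ∎

**Corollary 6 (one call of order $2q$).** If $LD^P\le Cn^PG$, a task can be reduced with one call of order $2q$ and $\lesssim n$ first-order calls.

*Proof.* Apply Theorem 5 with $\rho=\rho_a$, using Lemma 2(iii) and (2.1). ∎

## 4 Three-level proximal-point method

### 4.1 Contracting proximal-point scheme with radius search

Both upper levels use a variant of the contracting proximal method of Doikov and Nesterov [7]. Its input is a task $(a,G,D)$, a number $1\le m\le N$, and a function $Q\in\mathcal F(L_Q)$ such that
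$$\beta_Q(a,x^*)\lesssim G,\qquad\Xi:=1+L_QD^P/G\le N^C.$$
Put $d=Q+GD^{-2}\|\cdot\|^2$, $\tau=1/(2m)$ and $r=D/\sqrt m$. Choose $1\le\Lambda\lesssim1$ with $G+\beta_d(a,x^*)\le\Lambda G$. With a small constant $c$, set
$$I=\lceil16\Lambda m\rceil,\qquad\theta=c/(I\Xi),\qquad\delta=c\theta G/I.$$

> **Algorithm 2: contracting proximal-point scheme**
>
> Set $x_1=v_1=a$. For $t=1,\dots,I$:
>
> 1. Define $\Phi_t(v)=f((1-\tau)x_t+\tau v)+(1-\tau)\psi(x_t)+\tau\psi(v)+\beta_d(v_t,v)$.
> 2. For $\xi=1,2,4,\dots$, minimize $\Phi_t$ over $\|v-v_t\|\le\xi r$ to accuracy $\delta$ by restarting from $v_t$. Stop when the result satisfies $\Phi_t(v)\le F(a)+3\Lambda G$ and $\|v-v_t\|\le\frac34\xi r$.
> 3. Set $v_{t+1}=v$ and $x_{t+1}=(1-\tau)x_t+\tau v$.
>
> Return the best $x_t$.

The tasks arising in line 2 are called *inner tasks of width $\xi$*. Their smooth part is
$$\hat f(v)=f((1-\tau)x_t+\tau v)+Q(v).$$
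An inner task is *regular* if its optimal value is at most $F(a)+3\Lambda G$ and $\beta_Q(v_t,x^*)\le2\Lambda G$. The inner solver has to succeed only on regular tasks. On the others it is cut off at its budget.

**Lemma 7 (convergence of Algorithm 2).** Suppose that all regular inner tasks are reduced. Then the output has residual at most $G/4$, and the widths of all inner tasks sum to $\lesssim m$. The data $(v,G',D')$ of each inner task satisfy, for every $j\ge2$,
$$G'\gtrsim\frac G{m^2\Xi},\qquad D'\le2\xi D\,m^{1/j-1/2}\min\{1,G'/G\}^{1/j}.\tag{4.1}$$

*Proof.* We have $G'\ge\delta$ and $D'\le2\min\{\xi r,D\sqrt{G'/G}\}$. Considering $G'\le G/m$ and $G'\ge G/m$ separately gives (4.1).

Let $V_t=F(x_t)-F^*+\beta_d(v_t,x^*)$. We argue inductively, assuming $V_i\le2\Lambda G$ for $i\le t$.

*Initial residual.* For $t\ge2$ put
$$g(\alpha)=f((1-\alpha)x_{t-1}+\alpha v_t)+(1-\alpha)\psi(x_{t-1})+\alpha\psi(v_t)-F^*.$$
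This convex function is nonnegative on $[0,1]$, and $g(0),g(\tau)\le4\Lambda G$. By (2.1) and (2.3), $g(2\tau)\le C(\Lambda G+LD^P)$. Hence
$$\Phi_t(v_t)-F^*\le g(2\tau-\tau^2)\le N^CG.$$
The same bound is clear for $t=1$. Since $\Phi_t\ge F^*$, each value of $\xi$ needs $O(\ln N)$ reductions.

*Radius search.* Let $\bar v$ minimize $\Phi_t$ without the ball constraint. Then $\Phi_t(\bar v)\le\Phi_t(x^*)\le F^*+V_t$. By strong convexity, a $\delta$-solution lies within $r/8$ of the corresponding minimizer. So the test is passed as soon as $\xi r\ge2\|\bar v-v_t\|$.

Conversely, suppose that the test is passed. Its first condition shows that the tasks were regular, so $v$ is a $\delta$-solution on the ball. Its second condition then shows that the minimizer on the ball is interior, and hence equals $\bar v$. Thus $v_{t+1}$ is a global $\delta$-solution, and the accepted width satisfies
$$\xi_t\le\max\{1,\ 8\|v_{t+1}-v_t\|/r\}.\tag{4.2}$$

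*Potential.* Let $v=v_{t+1}$ and $v'=v+\theta(x^*-v)$. Since $\Phi_t-d$ is convex and $\Phi_t(v')\ge\Phi_t(v)-\delta$,
$$\Phi_t(v)+\beta_d(v,x^*)\le\Phi_t(x^*)+[\delta+\beta_d(v,v')]/\theta.$$
By (2.1) and (2.2), $\beta_d(v,v')\le C\theta^2[\beta_d(v,x^*)+L_QD^P]$. The choice of $\theta$ and $\delta$ gives
$$\left(1-\tfrac1{4I}\right)V_{t+1}+\beta_d(v_t,v_{t+1})+\tau[F(x_t)-F^*]\le V_t+\tfrac G{4I}.$$
Starting from $V_1\le\Lambda G$, this yields $V_{t+1}\le2\Lambda G$ and
$$\sum_t\big(\beta_d(v_t,v_{t+1})+\tau[F(x_t)-F^*]\big)\le2\Lambda G.$$
The bound on the residual follows. Also $\sum\|v_{t+1}-v_t\|^2\le2\Lambda mr^2$, so (4.2) gives $\sum\xi_t\le\sum\xi_t^2\lesssim m$. ∎

### 4.2 The objective as a prox-function

An old scaling function bounds the high derivatives at the current point only from above. We obtain a matching bound from below by taking for $Q$ a copy of $f$, contracted towards the point where the scaling function was computed.

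**Proposition 8 (complexity of the middle level).** Let $1\le m\le N$ and $m\le n\le N^C$, with $m=1$ if $s=2$. Assume that $s=2q$ or $n\ge m^{p^2}$. Put
$$k=nm^\vartheta,\qquad\bar k=\min\{k,n^{s/(s-1)}\}.$$
A task with $LD^P\le Ck^s\bar k^{P-s}G$ can be reduced with $\lesssim1$ calls of order $2q$, $\lesssim m$ calls of order $s-2$, and $\lesssim n$ first-order calls.

*Proof.* Corollary 6 covers $m\le2$, so assume $m>2$ and $s\ge4$. Put $\Gamma=G(k/\bar k)^s$. Let $\eta=n^{-s/(s-1)}$ if $s=2q$, and $\eta=k^{-P/p}$ otherwise. In both cases,
$$\eta\le\min\{\tfrac12,1/\bar k\},\qquad\eta^{j-1}\le m^{-j}\ \ (j\ge s),\qquad L(D/\bar k)^P\le C\Gamma.\tag{4.3}$$

*Step 1: a starting point with small slope.* We use recursive regularization, in the spirit of [2]. Let $Z=\exp\sqrt{\ln N}$, and choose $\alpha_0=N^{-C}$ with $\alpha_0^pLD^P\le G$. Minimize
$$F+Z^2GD^{-2}\|\cdot-a\|^2$$
to accuracy $\alpha_0G$ by restarting. This creates $O(\ln N)$ tasks, in each of which the ratio $LD^P/G$ is smaller by a factor of at least $(Z/2)^P$.

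We reduce these tasks recursively by the present procedure, and by Corollary 6 once the ratio is at most one. The recursion has depth $O(\sqrt{\ln N})$, hence $N^{o(1)}$ nodes. It therefore suffices to bound the cost of the remaining steps.

Rename the resulting point $a$. Its residual is still at most $G$, and
$$F(a)-F(z)\lesssim G\,(\|z-a\|/D+\alpha_0)\qquad(z\in\operatorname{dom}\psi).\tag{4.4}$$

*Step 2: the prox-function.* Compute $\rho_a$ by one call of order $2q$. Let $\tilde f$ be the average of $f$ about $a$, with $J=O(\ln N)$ and $2^{-J}LD^P\le G$. Let $\tilde x$ minimize $\tilde F$. By (2.6), $\tilde F(a)-\tilde F^*\le2G$. Define
$$b(v)=a+\eta(v-a),\qquad Q(v)=\eta^{-1}f(b(v)),\qquad L_Q=\eta^pL.$$

We claim that $\beta_Q(a,\tilde x)\lesssim G$. Let $w=(\tilde x-a)/2$ and $\varphi(\alpha)=F(a+\alpha w)-F(a)$. By (2.6), $\varphi\le0$ on $[0,1]$. Convexity of $\psi$, (2.1) and (4.4) give
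$$\beta_f(a,a+w)-\alpha_0^{-1}\beta_f(a,a+\alpha_0w)\le\varphi(1)-\varphi(\alpha_0)/\alpha_0\lesssim G,$$
$$\beta_f(a,a+\alpha_0w)\le C\left[\varphi(\alpha_0)-2\varphi(\alpha_0/2)+\alpha_0^PLD^P\right]\lesssim\alpha_0G.$$
Since $\beta_Q(a,\tilde x)\le2\beta_f(a,a+w)$, the claim follows.

Apply Algorithm 2 to $\tilde F$, with data $(a,2G,D)$ and with these $m$ and $Q$. Its output $x$ satisfies $\tilde F(x)\le F^*+G/2$. By (2.6), the point $(a+x)/2$ has residual at most $3G/4$.

By Lemma 7, it remains to reduce each regular inner task of width $\xi$ with $\lesssim1$ calls of order $s-2$ and $\lesssim\xi n/m$ first-order calls.

*Step 3: a scaling function for an inner task.* Let the task have data $(v,G',D')$ and minimizer $v^*$. Put $y=(1-\tau)x_t+\tau v$ and $\Gamma'=\Gamma+G'$. Regularity gives
$$\tilde F(y)-\tilde F^*+\beta_Q(v_t,v)\lesssim\Gamma'.$$
Hence, by Lemma 4,
$$\omega_{\tilde f}(y;\cdot)\lesssim\rho_a+\Gamma'.\tag{4.5}$$
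Consecutive points in the sequence $a,\ b(\tilde x),\ b(v_t),\ b(v)$ are at distance at most $D/\bar k$. For each such pair, $\gamma_f\lesssim\Gamma'$, by the three bounds on $\beta_Q$. Applying (2.5) along the sequence in both directions gives
$$\omega_f(b(v);\cdot)\lesssim\rho_a+\Gamma',\qquad\rho_a\lesssim\omega_f(b(v);\cdot)+\Gamma'.\tag{4.6}$$

Set
$$\lambda=(\Gamma'/G')^{1/s},\qquad\phi(u)=\lambda^{-s}\rho_a(\lambda\tau u).$$
By (4.3), $\hat f\in\mathcal F(\hat L)$ with $\hat L=C\tau^PL$. Moreover,
$$D^j\hat f(v)[u]^j=D^j\tilde f(y)[\tau u]^j+\eta^{j-1}D^jf(b(v))[u]^j.$$
From (2.1), (4.3), (4.5) and (4.6) we obtain
$$\begin{aligned}\sum_{s\le2j\le p}|D^{2j}\hat f(v)[u]^{2j}|+\hat L\|u\|^P
&\le C\lambda^{-s}\left[\omega_{\tilde f}(y;\lambda\tau u)+\omega_f(b(v);\lambda\tau u)\right]\\&\lesssim\phi(u)+G'.\end{aligned}\tag{4.7}$$

The derivatives of $\hat f$ at $v$ up to order $s-2$ cost $J+1$ calls of that order. Put
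$$S(u)=\sum_{2\le2j<s}|D^{2j}\hat f(v)[u]^{2j}|.$$
Choose an admissible $\rho'\lesssim S+\phi+G'$ whose homogeneous parts of degree below $s$ agree with those of the scaling function of $\hat f$ at $v$. These conditions involve only known data. They are feasible because, by (4.7), that scaling function satisfies them. For $s=4$, simply take $\rho'(u)=\frac12D^2\hat f(v)[u]^2$.

By Lemma 2(i) and (4.7), the admissible function $\rho=\rho'+\phi$ satisfies
$$\omega_{\hat f}(v;\cdot)\lesssim\rho+G',\qquad\rho\lesssim S+\phi+G'.$$

*Step 4: the value at the minimizer.* Put $n'=\xi n/m$ and $u=(v^*-v)/n'$. By Theorem 5, it suffices to prove $S(u)+\phi(u)\lesssim G'$.

We have $\lambda^s\min\{1,G'/G\}\le2\Gamma/G$. Hence (4.1) with $j=s$ gives $\|\lambda\tau u\|\le CD/\bar k$, and so
$$L\|\lambda\tau u\|^P\le C\Gamma,\qquad\hat L\|u\|^P\le CG'.$$
Since $\gamma_{\hat f}(v,v+u)\le2G'$, (2.1) yields $S(u)\le CG'$.

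Next, $\lambda\tau u$ is a multiple of $b(v^*)-b(v)$, with a factor at most $\lambda/(n\eta)$. Because $Q$ is a summand of the inner objective,
$$\gamma_f(b(v),b(v^*))=\eta\gamma_Q(v,v^*)\le\eta G'.$$
By (2.3) and the second inequality in (4.6),
$$\phi(u)\lesssim G'\left(1+\lambda^{2q-s}n^{-2q}\eta^{1-2q}\right).$$

If $s=2q$, the last term in parentheses equals one. Otherwise $n\ge m^{p^2}$, so $\bar k=k$, $\Gamma=G$ and $\Xi\le C$. Then (4.1) gives $\lambda\lesssim m^{2/s}\le m^{1/2}$, and therefore
$$n^{2q}\eta^{2q-1}\ge n^{2q}k^{-2q+1/p}\ge m^{-q}n^{1/p}\ge m^q\gtrsim\lambda^{2q-s}.$$
In both cases $\phi(u)\lesssim G'$. ∎

### 4.3 Total complexity

**Theorem 9 (upper bound).** Assume that $s=2q$ or $N/K\ge(M/K)^{p^2}$. There is a method that makes $\lesssim N$ first-order calls, $\lesssim M$ calls of order $s-2$ and $\lesssim K$ calls of order $2q$, and returns $x$ with
$$F(x)-F^*\le\frac{LR^P}{X}\,\max\left\{1,\ \frac{(M/K)^\vartheta}{(N/K)^{1/(s-1)}}\right\}^{P-s}.$$

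*Proof.* Add to $\psi$ the indicator of the initial ball, and let $D=2R$. Write $Y(n,m)=k^s\bar k^{P-s}$ for the quantity in Proposition 8. It satisfies $Y(\xi n,m)\ge\xi^PY(n,m)$ for $\xi\ge1$. With $n=N/K$ and $m=M/K$, the stated error equals
$$\varepsilon=LR^PK^{-(3p+1)/2}/Y(n,m).$$

Starting from $G=LR^P$, run Algorithm 2 with $Q=0$ and with $K$ in place of its parameter $m$. Replace $G$ by $G/4$, and repeat while $G>\varepsilon$. This takes $O(\ln N)$ runs. By (4.1) with $j=P$, an inner task of width $\xi$ satisfies
$$\frac{\tau^PL(D')^P}{G'}\le C\xi^PK^{-(3p+1)/2}\frac{LR^P}G\le C\,Y(\xi n,m).$$
Reduce it by Proposition 8 with parameters $(\xi n,m)$. The widths are at least one and sum to $\lesssim K$, which gives the three counts. ∎

## 5 Lower complexity bounds

The hard functions combine block chains, as in [13], with a resisting oracle [3] and a radial cutoff as in [8]. The new element is a visible, stiff convex term that decays along one coordinate. Its curvature allows a hidden chain to be switched on along that coordinate without loss of convexity.

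**Theorem 10 (lower bound).** Let $\sigma=P$, or let $\sigma\le p$ be a positive multiple of $s$. In a sufficiently large dimension, every $(N,M,K)$-method has, on some problem with $\psi=0$, an error of at least
$$c\,\frac{LR^P}X\left(\frac{(M/K)^\vartheta}{N^{1/(\sigma-1)}}\right)^{P-\sigma}.$$

*Proof.* By scaling, we may choose $L$ and $R$. Put $g=\lceil N/M\rceil$, $m=\lceil M/K\rceil$, $n=gm$ and $B=4K$. For piecewise smooth functions, bounds on $D^P$ below mean bounds on the local Lipschitz constant of $D^p$.

*Step 1: one block.* A block has variables $t\in\mathbb R$ and $y=(y_0,\dots,y_m)$, with $y_j\in\mathbb R^{N+g+1}$. Take orthonormal vectors $e_0,\dots,e_n$, where $e_i$ lies in component $\lceil i/g\rceil$. The numbers $z_i=\langle e_i,y\rangle$ are the *sites*. Split the links $z_{i-1}-z_i$ into $m$ consecutive groups $u_j\in\mathbb R^g$, and put
$$\mathcal C(y)=\Big(\sum_{j=1}^m\|u_j\|^s\Big)^{\sigma/s},\qquad\mathcal M(y)=\Big(\sum_{j=0}^m\|y_j\|^s\Big)^{\sigma/s}.$$
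Both functions are convex and homogeneous of degree $\sigma$, and $\mathcal C\le4^\sigma\mathcal M$. The inner sums are polynomials. By Hölder's inequality and the chain rule, the $j$th derivatives of $\mathcal C$ and $\mathcal M$ are bounded by $C\|y\|^{\sigma-j}$ for $j\le\sigma$. They vanish for $\sigma<j\le P$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $w=(1+\|y\|^2+t^2/100)^{1/2}$, and define
$$\begin{aligned}
b(t,y)&=C_1(t+\sqrt t)^{1-\sigma}\mathcal M(y)+\chi(t/6)\,\mathcal C(y)\qquad(t>0),\\
h(t,y)&=\chi(t/w)\,b(t,y)+C_2\left[(3w-t)_+^P+(4w-t)_+^P\right].
\end{aligned}$$
The first term of $h$ is taken to be zero for $t\le w$.

We first check that $b$ is convex for large $C_1$. Its first term is the perspective of $\mathcal M$, composed with the concave function $t+\sqrt t$. It is therefore convex, and for $6\le t\le12$ its Hessian form is at least $cC_1\mathcal M\,dt^2$.

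Homogeneity and the Cauchy–Schwarz inequality give $(d\mathcal C)^2\le2\mathcal C\,d^2\mathcal C$. Also $(\chi')^2\le C\chi$. Hence the Hessian form of the second term is at least $-C\mathcal C\,dt^2$ for $6\le t\le12$. It is nonnegative for other $t$. This proves convexity of $b$.

For $t\ge w$ we have $t\asymp w$. So the $j$th derivative of $\chi(t/w)b$ is at most $Cw^{\sigma-j}$ for $j\le P$. For $t\le2w$, the Hessian form of the square bracket in $h$ is at least
$$cw^{P-2}\left((dw)^2+w\,d^2w\right)=cw^{P-2}\left(\|dy\|^2+dt^2/100\right).$$
Thus $h$ is convex for large $C_2$. Moreover,
$$\|D^jh\|\le Cw^{P-j}\quad(j\le P),\qquad h\ge c\,\mathcal C.\tag{5.1}$$
For the last inequality, use the bracket if $t\le2w$. Otherwise use the first term of $b$ if $t\le12$, and the second if $t\ge12$.

Finally, $h=b$ whenever $t\ge5(1+\|y\|^2)^{1/2}$. A *decoy* is a block with the same function, but with $\mathcal C=0$.

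*Step 2: the objective.* With a large constant $C_3$, set
$$T=C_3(Bn)^{\sigma/(\sigma-1)},\qquad\alpha=\frac T{10\sqrt{n+1}},\qquad R=4\sqrt B\,T.$$
Take $B+\lceil4NR^2\rceil$ blocks. Of these, $B$ are real and are numbered $1,\dots,B$; the others are decoys. At the initial point $x_0$, every block has $(t,y)=(5,0)$. Let $f_0$ be the sum of all block functions and of
$$\sum_{i=1}^B|z_{i-1,n}-z_{i,0}|^P,\qquad z_{0,n}=\alpha,$$
where $z_{i,j}$ denotes site $j$ of real block $i$.

The block functions and their gradients vanish at $x_0$, and their higher derivatives are block diagonal. By (5.1), $\|D^jf_0(x)\|\le CR^{P-j}$ for $0\le j\le P$ and $\|x-x_0\|\le2R$. Define
$$f(x)=\left[1-\chi(\|x-x_0\|/R)\right]f_0(x)+C_4\left(\|x-x_0\|-R/2\right)_+^P.$$
Where the cutoff varies, the last term has Hessian at least $cC_4R^{P-2}I$. Hence, for large $C_4$, we have $f\in\mathcal F(L)$ with a constant $L\ge1$. Also $f\ge0$ and $f(x_0)=\alpha^P<R^P$, while $f\ge R^P$ outside the ball of radius $R$ about $x_0$. So $f$ satisfies our assumptions.

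*Step 3: the error.* Let $\delta=\alpha/(2B)\ge1$ and $E=B\big(\delta/(\sqrt n\,m^\vartheta)\big)^\sigma\le R^P$.

Suppose that $z_{B,n}=0$. Then all links together sum to $2B\delta$. So either the links between blocks or the links within blocks sum to at least $B\delta$. Within one block, Hölder's inequality bounds the sum of the links by $\sqrt n\,m^\vartheta\mathcal C^{1/\sigma}$. In either case, (5.1) and Jensen's inequality give $f_0\ge cE$. Therefore $f\ge cE$ at such a point.

Now move every real block to $t=T$, $y=\alpha\sum_ie_i$. This point lies within distance $R$ of $x_0$, all its links vanish, and $h=b$ in every block. Hence
$$f^*\le CB\,T^{1-\sigma}\left(\alpha\sqrt n\,m^{-\vartheta}\right)^\sigma\le CC_3^{1-\sigma}E.$$
For large $C_3$, every point with $z_{B,n}=0$ thus has error at least $cE$. Since $Bn\asymp N$,
$$R^P/E\asymp K^{(p-1)/2}\,T^{P-\sigma}(Nm^\vartheta)^\sigma\asymp X\left(N^{1/(\sigma-1)}m^{-\vartheta}\right)^{P-\sigma}.$$

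*Step 4: the resisting oracle.* Order the $B(n+1)$ sites along the chain. On receiving a query, fix the directions of

- the next site, if the order is at most one;
- the next $g$ sites, if the order is between $2$ and $s-1$;
- the next $n+1$ sites, otherwise.

Choose each new direction orthogonal to the earlier directions and to all queries so far, including the present one.

Whenever a new real block is needed, choose an unused block in which $t<6$ at all these queries that lie within $2R$ of $x_0$. Each such query excludes at most $4R^2$ blocks, so a choice exists. Replies to more distant queries do not involve $f_0$.

Each reply is independent of all later choices. Indeed, a block that is selected later coincides with a decoy near the query. A later link between blocks has argument zero, so its term vanishes with all derivatives up to order $p$. For the partly fixed block, there are three cases:

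- For a first-order query, the unfixed links are zero at the query and enter through their squares.
- For a query of order below $s$, every group containing an unfixed link is zero at the query and enters through $\|u_j\|^s$.
- For any other query, this block has just been selected, so $\chi(t/6)=0$ near the query.

At most $N+Mg+K(n+1)\le3K(n+1)$ sites are fixed in total. Choose the remaining ones by the same rule, and also orthogonal to the output. The output then has $z_{B,n}=0$, and Step 3 applies. ∎

**Corollary 11 (minimax errors).** The following statements hold up to factors $N^{o(1)}$ in the budgets.

(i) The product law holds for all budgets if $p\le5$ and $s=2q$. For every $p$ and $s$, it holds if $N/K\ge(M/K)^{p^2}$.

(ii) If $s=2q$ and $K=N^{o(1)}$, the minimax error is
$$LR^P\,(NM^\vartheta)^{-s}\,\min\left\{NM^\vartheta,\ N^{s/(s-1)}\right\}^{-(P-s)}.$$
For $M=N$ and every $p\ge6$, this exceeds the product law by a positive power of $N$.

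(iii) If $p\ge4$, $s=4$ and $K=N^{o(1)}$, the minimax error is at least $cLR^PN^{-(p+\sqrt p+5/4)}$.

*Proof.* (i) For $s\le4$ we have $\vartheta\le1/(s-1)$, so the maximum in Theorem 9 equals one. The same is true when $N/K\ge(M/K)^{p^2}$. Theorem 10 with $\sigma=P$ gives the matching bound.

(ii) Use Theorem 9, and Theorem 10 with $\sigma=s$ and $\sigma=P$. For $s\ge6$ we have $\vartheta>1/(s-1)$.

(iii) It suffices to take $M=N$. The exponent in Theorem 10 is then $p+\sigma/4+p/(\sigma-1)$. For $p\ge12$, choose a multiple $\sigma$ of four with $2\sqrt p\le\sigma-1<2\sqrt p+4$. For $p<12$, choose $\sigma=P$. ∎

## 6 Conclusion

For $p\le5$, Corollary 11 covers all budgets $N_1\ge\dots\ge N_p$. The method uses only calls of orders $1$, $2$ and $4$, whereas the lower bound grants the next odd derivative with every call of even order. Table 1 lists the resulting errors.

| $p$ | Budgets | Minimax error divided by $LR^{p+1}$ |
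|---|---|---|
| 2 | all | $N_1^{-3}N_2^{-1/2}$ (known from [13, 12]) |
| 3 | all | $N_1^{-4}N_2^{-1}$ |
| 4 | all | $N_1^{-5}N_2^{-5/4}N_4^{-1/4}$ |
| 5 | all | $N_1^{-6}N_2^{-3/2}N_4^{-1/2}$ |
| 6 | $N_1=N_4=N$, $N_6=N^{o(1)}$ | $N^{-46/5}$ (product law: $N^{-28/3}$) |
| 7 | $N_1=N_4=N$, $N_6=N^{o(1)}$ | $N^{-52/5}$ (product law: $N^{-32/3}$) |

*Table 1. Dimension-free minimax errors, up to factors $N_1^{o(1)}$ in the budgets.*

These results concern deterministic oracle complexity; we make no claim about the arithmetic cost of the auxiliary problems. For $p\ge6$ the picture is not complete. When $s=2q$ and $K$ is a power of $N$, our two bounds may differ by a factor of up to $K^{(P-s)/(s-1)}$. The trade-off among four or more independent budgets also remains open.
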